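# Capacity Allocation with Few Protection Levels under Monotonic Fare Arrivals

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we ask how many distinct protection levels are needed to solve the capacity allocation problem almost optimally. We call a policy a *K-level policy* if its protection levels take at most $K$ values. We prove that, when demands are independent and lower fares arrive first, some $K$-level policy earns at least

$$\left(1-c\,K^{-3/2}\right)$$

times the optimal expected revenue. The constant $c$ is universal: it does not depend on the number of fare classes, the fares, the capacity or the demand distributions. We also show that the exponent $3/2$ cannot be improved, even when all fares are within a factor of two of each other. Thus, in the worst case, $\Theta(\alpha^{-2/3})$ levels are necessary and sufficient for a $(1-\alpha)$-optimal policy as $\alpha\to0$. The arrival order matters, since without it the loss can be of order $1/K$.

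The problem goes back to Littlewood [9] and Belobaba [1]. Brumelle and McGill [3] characterized the optimal protection levels through the probabilities of fill events, and Robinson [11] treated other arrival orders. These solutions use one level per fare. A reservation system, however, has a limited number of booking classes, and many fares must share one, as in virtual nesting [12]. We know of no earlier tight bound on the cost of this restriction. Rounding the fares to $K$ geometrically spaced values gives a relative loss of $O(K^{-1}\log\rho)$, where $\rho$ is the ratio of the extreme fares. Lee, Huh and Levi [8], whose work prompted our question, introduced *ε-backward accurate policies*, which meet the fill conditions up to an error ε. This slack lets neighboring classes share a level. As we explain in Section 3, however, their guarantee cannot in general certify a loss below order $1/K$.

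Related questions have been studied in other models. Wilson [14] showed that $K$ priority classes lose $O(K^{-2})$ in a smooth model of rationing. Jin and Li [7] found a worst-case loss of order $1/K$ from using $K$ prices in price discrimination. Huang [5] and Jiang [6] studied multi-unit prophet inequalities with few prices or thresholds, where the benchmark is the hindsight optimum. Our benchmark is the optimal policy, so the loss that we measure is due only to the number of levels.

Our method starts from the standard decomposition of a policy's loss into one-step regrets, as in Vera and Banerjee [13]. The fill events turn this loss into the error made by checking a random walk against a boundary at only $K$ times. For Brownian motion and a fixed barrier, such errors were analyzed by Broadie, Glasserman and Kou [2]. Here the increments and the boundary are arbitrary, and we choose the times greedily. We show that if many groups of classes each cause a large loss, then the walk must fluctuate in many places. By the Kolmogorov–Rogozin inequality, a walk that fluctuates this much rarely just grazes the boundary, and this limits the loss.

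We assume throughout that the demand distributions are known. They may be discrete, continuous or mixed, and need not have any moments. We make no attempt to optimize the constant $c$.

## 2 The Capacity Allocation Problem

A capacity $x_0>0$ is sold to $n=M+1$ classes with fares $f_1\ge\dots\ge f_n>0$. The demands $D_1,\dots,D_n$ are independent and nonnegative, and may be served in part. Class $n$ arrives first and class 1 last. A protection level policy is a nonnegative vector $\mathbf q=(q_0,\dots,q_M)$. If $X_k$ is the capacity left when class $k$ arrives, then

$$X_{k-1}=X_k-\min\{D_k,(X_k-q_{k-1})^+\},\qquad \mathrm{Rev}(\mathbf q)=\mathbb E\sum_{k=1}^n f_k(X_k-X_{k-1}).$$

The optimal revenue is $\mathrm{OPT}=V_n(x_0)$, where $V_0=0$ and

$$V_k(x)=\mathbb E\max_{0\le a\le\min\{D_k,x\}}\{f_ka+V_{k-1}(x-a)\}.$$

We need the fill conditions of [3] in a form that allows atoms. Let $S_k=D_1+\dots+D_k$ and $S_0=p_0=0$. We define levels $p_1\le\dots\le p_M$ and a random index $\tau\in\{1,\dots,n\}$ recursively. Put

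$$p_k=\inf\{y\ge p_{k-1}:\Pr(\tau\ge k,\ S_k>y)\le f_{k+1}/f_1\}.$$

On the event $\tau\ge k$, set $\tau=k$ if $S_k<p_k$ and $\tau>k$ if $S_k>p_k$. If $S_k=p_k$, decide by an independent coin. By the definition of $p_k$, its bias can be chosen so that

$$\Pr(\tau>k)=f_{k+1}/f_1 .\tag{1}$$

The event $\{\tau>k\}$ is the $k$-th *fill event*. It depends only on classes $1,\dots,k$, that is, on their demands and coins. We write $W_k=S_k-p_k$. For $k\le M$, we have $W_k\ge0$ when $\tau>k$ and $W_k\le0$ when $\tau=k$.

The following lemma is essentially that of Brumelle and McGill. We include the proof for completeness.

**Lemma 1.** *We have $V_k(x)=f_1\mathbb E\min\{S_{\tau\wedge k},x\}$. In particular, $V_k$ is concave, and its right derivative $v_k$ is nondecreasing in $k$. The policy $\mathbf p$ is optimal, and for $1\le k\le n$:*

*(a) $v_{k-1}(y)\ge f_k$ for $y<p_{k-1}$, and $v_{k-1}(y)\le f_k$ for $y\ge p_{k-1}$. Moreover,*
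$$(v_{k-1}(y)-f_k)^+=f_1\Pr(\tau<k,\ S_\tau>y).$$

*(b) $V_k(x)=V_{k-1}(x)$ for $x\le p_{k-1}$. For $x\ge p_{k-1}$,*
$$v_k(x)=\mathbb E\left[f_k\mathbf 1\{x-D_k<p_{k-1}\}+v_{k-1}(x-D_k)\mathbf 1\{x-D_k\ge p_{k-1}\}\right].$$

*Proof.* The formula holds for $V_0$. If it holds for $V_{k-1}$, then

$$v_{k-1}(y)=f_1\Pr(\tau<k,\ S_\tau>y)+f_1\Pr(\tau\ge k,\ S_{k-1}>y).$$

For $y<p_{k-1}$, the second term equals $f_k$. For $y\ge p_{k-1}$, the first term vanishes and the second is at most $f_k$. This proves (a). It follows that $\min\{D_k,(x-p_{k-1})^+\}$ is an optimal sale, and differentiation gives (b). The expectation in (b) equals $f_1\Pr(\tau\ge k,\ S_k>x)$. Hence $v_k(x)=f_1\Pr(S_{\tau\wedge k}>x)$ on both sides of $p_{k-1}$, which is the formula for $V_k$. ∎

## 3 K-Level Monotonic Policies

A policy $\mathbf q$ is a *$K$-level policy* if its entries take at most $K$ distinct values. It is *monotonic* if $q_0\le\dots\le q_M$. A monotonic $K$-level policy divides the fares into at most $K$ intervals and uses one nested booking limit for each.

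If $q_k=q_{k-1}$ and $k\ge2$, the fill event $\{S_1>q_1,\dots,S_k>q_k\}$ coincides with the preceding one. A monotonic $K$-level policy therefore has at most $K$ distinct fill probabilities. When the ratios $f_{k+1}/f_1$ are spread densely over $[1/2,1]$, such a policy can be ε-backward accurate only for $\varepsilon=\Omega(1/K)$. The loss bound of [8] is at least linear in ε, so it stops at order $1/K$.

Our first main result shows that a loss of order $K^{-3/2}$ cannot be avoided. The instance has order $K$ seats. The optimal levels bind about $\sqrt K$ times, and a wrong level at such a time costs about a fraction $1/K$ of a fare.

**Theorem 1.** *For every $K\ge1$ there is an instance with $2K+1$ classes, capacity $2K$, integer demands and $f_1<2f_n$ in which every $K$-level policy, monotonic or not, satisfies*

$$\frac{\mathrm{OPT}-\mathrm{Rev}(\mathbf q)}{\mathrm{OPT}}\ge\frac{K^{-3/2}}{1450}.$$

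*The same holds if each class's level is chosen adaptively from a fixed set of $K$ values.*

*Proof.* Let $m=2K$, $n=m+1$ and $x_0=m$. Write $\beta_j(z)=4^{-j}\binom{2j}{j+z}$. This is the law after $j$ steps of the walk whose steps are $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let

$$f_1=\beta_m(0),\qquad \Pr(D_1\ge z)=\beta_m(z)/\beta_m(0)\quad(z=0,1,\dots),$$

with $D_1$ integer valued. For $2\le k\le n$, let $f_k=\beta_{m+k-2}(0)$ and let $D_k$ be binomial with parameters $(2,\frac12)$. Then $f_1/f_n=\prod_{j=m+1}^{2m-1}\frac{2j}{2j-1}\le\frac{2m-1}{m}<2$, and so $\mathrm{OPT}\le2mf_n$.

*The optimal policy.* Each $v_k$ is constant between consecutive integers. We claim that for $2\le k\le n$ and $j=m+k-2$,

$$v_{k-1}(k-2+z)=\beta_j(z+1)\quad(z=0,1,\dots),\qquad v_{k-1}(k-3)=\frac{\beta_{j-1}(0)+\beta_j(0)}2\quad(k\ge3).\tag{2}$$

For $k=2$ this is the definition of $D_1$. If (2) holds for $k$, then $p_{k-1}=k-2$ by Lemma 1(a). Lemma 1(b) gives $v_k(k-2+z)=\mathbb E\,\beta_j((z+1-D_k)^+)$. This equals $\beta_{j+1}(z)$ for $z\ge1$, and $(\beta_j(0)+\beta_{j+1}(0))/2$ for $z=0$. The claim follows.

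Now $\beta_j(0)-\beta_j(1)=\beta_j(0)/(j+1)$ and $\beta_{j-1}(0)-\beta_j(0)=\beta_j(0)/(2j-1)$. Since $j<2m$, we obtain

$$|v_{k-1}(y)-f_k|\ge f_n/(8m)\qquad(y\ge0,\ 2\le k\le n).$$

*Counting mistakes.* Run the given policy and the optimal policy on the same demands, with states $X_k$ and $X_k^*$. Let $a_k(x)=\min\{D_k,(x-p_{k-1})^+\}$, and put

$$e_k=|X_k-X_{k-1}-a_k(X_k)|,\qquad e_k'=|a_k(X_k)-a_k(X^*_k)|.$$

The loss is the expected sum of the one-step regrets, so

$$\mathrm{OPT}-\mathrm{Rev}(\mathbf q)\ge\frac{f_n}{8m}\,\mathbb E\sum_{k=2}^ne_k.\tag{3}$$

Both $a_k(x)$ and $x-a_k(x)$ are nondecreasing in $x$. Therefore

$$|X_{k-1}-X^*_{k-1}|\le|X_k-X_k^*|-e_k'+e_k,$$

and summing gives $\sum_{k\ge2}e_k'\le\sum_{k\ge2}e_k$.

Call a class $k\ge2$ *bad* if $p_{k-1}=k-2$ is at distance at least $\frac12$ from all $K$ available values. At least $m-K=K$ classes are bad. Suppose that $k$ is bad, $X_k^*=k-1$ and $D_k=2$, so that $a_k(X_k^*)=1$. If $e_k'<\frac12$, then $a_k(X_k)=X_k-p_{k-1}\in(\frac12,\frac32)$. The actual sale $\min\{2,(X_k-q_{k-1})^+\}$ then differs from this by at least $\frac12$. In either case $e_k+e_k'\ge\frac12$.

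The slack $Z_k=X_k^*-(k-1)$ satisfies $Z_n=0$ and $Z_{k-1}=(Z_k+1-D_k)^+$. Thus $Z_k$ is distributed as the maximum of the above walk over $l=n-k$ steps. By the reflection principle,

$$\Pr(Z_k=0)=\beta_l(0)+\beta_l(1)=2\beta_{l+1}(0)\ge(l+1)^{-1/2}\ge m^{-1/2}.$$

Since $D_k$ is independent of $Z_k$, we get $2\,\mathbb E\sum e_k\ge K\cdot\frac12\cdot\frac14\cdot m^{-1/2}$. By (3), the relative loss is at least $K/(256\,m^{5/2})\ge K^{-3/2}/1450$. ∎

## 4 Greedy Algorithm for Constructing a K-Level Policy

We first give an algorithm that merges the levels within one group of consecutive classes. We then apply it to groups whose fares are within a factor of two. The notation $A\lesssim B$ means $A\le cB$ for a universal constant $c$.

Fix $0\le g<h\le n$ and consider the classes $h,h-1,\dots,g+1$. Put $\bar f=f_{g+1}$ and $\bar p=p_{h-1}$. The group starts with a bounded random capacity $X_h\ge\bar p$, independent of classes $1,\dots,h$.

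A *set of cuts* is a set $T\subseteq\{g,\dots,h-1\}$ containing $g$. Under $T$, class $k$ uses the level $p_t$, where $t$ is the largest cut smaller than $k$. Define

$$\mathrm{Loss}(T)=\mathbb E\Big[V_h(X_h)-\sum_{k=g+1}^hf_k(X_k-X_{k-1})-V_g(X_g)\Big].$$

No level exceeds the optimal one, so the only mistakes are sales below $p_{k-1}$. Summing the one-step regrets gives

$$\mathrm{Loss}(T)=\mathbb E\sum_{k=g+1}^h\int_{X_{k-1}}^{X_k}(v_{k-1}(y)-f_k)^+dy\ \le\sum_{g<j<h}(f_j-f_{j+1})\,\mathbb E(p_j-X_j)^+.\tag{4}$$

To see the inequality, note that $(X_{k-1},X_k)$ is independent of classes $1,\dots,k-1$. By Lemma 1(a), we may therefore replace the integrand by $f_1\mathbf 1\{\tau<k,\ S_\tau>y\}$. If $\tau\le g$, the resulting sum vanishes because $X_g\ge p_g$. If $\tau=j\in(g,h)$, it is at most $f_1(p_j-X_j)^+$. Finally, $\{\tau=j\}$ is independent of $X_j$, and (1) gives its probability.

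For $t\in T\cup\{h\}$, put $H_t=S_t-X_t$. If $s<t$ are consecutive elements of $T\cup\{h\}$, then $X_s=\max\{p_s,X_t-(S_t-S_s)\}$. Equivalently, $H_s=\min\{W_s,H_t\}$. Hence

$$H_t=\min\big(\{W_k:k\in T,\ k\ge t\}\cup\{H_h\}\big).\tag{5}$$

For $j<t$, the difference $H_t-W_j=p_j+S_t-S_j-X_t$ depends only on $X_h$ and classes $j+1,\dots,h$. For any $s,t\in T\cup\{h\}$ and $s\le j<t$, we have $X_j\ge p_s$ and $X_j\ge X_t-(S_t-S_j)$. Thus

$$(p_j-X_j)^+\le\min\{p_j-p_s,(H_t-W_j)^+\}.\tag{6}$$

Let $\sigma$ be the largest $j\in[g,h)$ with $W_j<H_h$, and let $\sigma=-1$ if there is none. If $\sigma\ge g$, the optimal policy started from $X_h$ first turns demand away at class $\sigma+1$. For $j\ge g$, the event $\{\sigma\ge j\}$ depends only on $X_h$ and classes $j+1,\dots,h$. Put $\theta=\Pr(\sigma\ge g)$. Iterating Lemma 1(b) until this first rejection gives

$$\mathbb E\,v_h(X_h)\ge f_h\theta.\tag{7}$$

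The algorithm takes a tolerance $\varepsilon>0$ and starts with $t=h$ and $T=\emptyset$. We write $\mathrm{med}$ for the smallest median. While $t>g$, it performs the following round.

1. For $g\le s<t$, compute
$$\ell(s,t)=(f_{s+1}-f_t)\max_{s\le j<t}\mathbb E\min\{p_j-p_s,(H_t-W_j)^+\}.$$
Let $s$ be the smallest index with $\ell(s,t)\le\varepsilon$, and add it to $T$. It exists because $\ell(t-1,t)=0$.
2. If $s>g$, add two more cuts from $[s,t)$. The first is an index $j$ attaining the maximum in $\ell(s-1,t)$. The second is an index $d$ maximizing $p_k+\mathrm{med}(S_t-S_k)$ over $s\le k<t$.
3. Replace $t$ by $s$.

By (5), $H_t$ depends only on cuts that have already been chosen, so each round is well defined.

**Theorem 2.** *There is a universal constant $c_1$ such that, for every group as above and every integer $K\ge1$, some set of cuts satisfies*

$$|T|\le c_1K\qquad\text{and}\qquad\mathrm{Loss}(T)\le c_1\,\theta\bar f\bar p\,K^{-3/2}.$$

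*If $\theta\bar p>0$, the algorithm with $\varepsilon=\theta\bar f\bar pK^{-5/2}$ returns such a set.*

We use two classical inequalities. Let $\zeta_1,\dots,\zeta_m$ be independent, with partial sums $\Sigma_k$, and let primes denote an independent copy. Write $Q(\zeta,\lambda)=\sup_x\Pr(x\le\zeta\le x+\lambda)$. For $\lambda>0$, the symmetrization and maximal inequalities of Lévy [10] give

$$\Pr\Big(\max_k|\Sigma_k-\mathrm{med}\,\Sigma_k|>\lambda\Big)\le4\Pr(|\Sigma_m-\Sigma_m'|>\lambda)\le8\big(1-Q(\Sigma_m,\lambda)\big).\tag{8}$$

The Kolmogorov–Rogozin inequality [4] states that

$$Q(\Sigma_m,\lambda)\lesssim\Big(\sum_k\big(1-Q(\zeta_k,\lambda)\big)\Big)^{-1/2}.\tag{9}$$

*Proof of Theorem 2.* If $\theta\bar p=0$, then $T=\{g\}$ has zero loss by (4) and (6). Otherwise, suppose that the algorithm performs $L$ rounds. Then $|T|\le3L$, and $\mathrm{Loss}(T)\le L\varepsilon$ by (4) and (6). It remains to prove $L\lesssim K$. We may assume that $L\ge\max\{K,4\}$.

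Let $g=t_0<t_1<\dots<t_L=h$ be the values taken by $t$. For $2\le i\le L$, let $j_i,d_i\in[t_{i-1},t_i)$ be the two additional cuts, and put

$$\mu_i=f_{t_{i-1}}-f_{t_i}=f_1\Pr(t_{i-1}\le\tau<t_i),\qquad R_i=(H_{t_i}-W_{j_i})^+.$$

The minimality of $s$ in each round gives

$$\mu_i\,\mathbb E\min\{p_{j_i}-p_{t_{i-1}-1},R_i\}>\varepsilon.\tag{10}$$

By (5), $R_i>0$ implies $\sigma\ge j_i$. The expectation in (10) is therefore at most $\theta\bar p$, so

$$\mu_L\ge\bar fL^{-5/2}.\tag{11}$$

From now on $i$ ranges over $2,\dots,L-1$. Define

$$\eta=\frac{\bar p}L,\qquad w_i=\eta+p_{t_{i+1}-1}-p_{t_{i-1}-1},\qquad b_i=\frac{\eta}{w_i^2}\,\mu_{i+1}\,\mathbb E\min\{w_i,R_i\}.$$

We bound $\sum_i\sqrt{b_i}$ from below and from above. Note that $b_i$ pairs $R_i$ with $\mu_{i+1}$, whereas (10) pairs it with $\mu_i$. The event $R_i>0$ requires the walk $W$ to rise after $j_i$, and the event $t_i\le\tau<t_{i+1}$ requires it to fall. Both can have positive probability only if the walk fluctuates.

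*Step 1: the lower bound.* By (10), (11) and $\mu_2\le\bar f$,

$$\prod_i\mu_{i+1}\mathbb E\min\{w_i,R_i\}\ge\varepsilon^{L-2}\frac{\mu_L}{\mu_2}\ge\varepsilon^{L-2}L^{-5/2}\ge(\varepsilon/6)^{L-2}.$$

Also $\sum_iw_i\le3\bar p$, so the geometric mean of the $w_i$ is at most $6\eta$. The inequality of arithmetic and geometric means yields

$$\sum_i\sqrt{b_i}\ge(L-2)\sqrt{\frac{\varepsilon}{216\,\eta}}\gtrsim\sqrt{\theta\bar f}\;L^{3/2}K^{-5/4}.\tag{12}$$

*Step 2: separating a fluctuation.* Fix $i$, and abbreviate $j=j_i$, $t=t_{i+1}$ and $d=d_{i+1}$. For $j\le k<t$, put

$$Y_k=p_k+S_t-S_k,\qquad y_k=\mathrm{med}\,Y_k,\qquad\Psi_i=\max_{j\le k<t}|Y_k-y_k|,\qquad\delta_i=y_j-y_d.$$

The variable $\Psi_i$ depends only on classes $j+1,\dots,t$. Since $W_k-W_j=Y_j-Y_k$, the choice of $d$ gives

$$W_k-W_j\ge\delta_i-2\Psi_i\qquad(t_i\le k<t).\tag{13}$$

By (5), $H_{t_i}\le\min\{W_d,H_t\}$. Also $H_t-W_j=Y_j-X_t$. Hence

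$$R_i>0\quad\Longrightarrow\quad R_i\le\delta_i+2\Psi_i\ \text{ and }\ X_t\le y_j+\Psi_i.\tag{14}$$

If $t_i\le\tau<t$, then $W_\tau\le0\le W_j$ and $S_j\le S_\tau\le p_{t-1}$. Together with (13), this shows

$$t_i\le\tau<t\quad\Longrightarrow\quad0\le W_j\le\min\{w_i,\ 2\Psi_i-\delta_i\}.\tag{15}$$

We treat each size of fluctuation separately. Let $z^*=\lceil\log_2L\rceil$. Put $J_z=2^z\eta$ for integers $z\le z^*$, and $J_{z^*+1}=\infty$. For $z\le z^*+1$, define

$$\nu_{i,z}=\Pr(\Psi_i>J_{z-1}),\qquad u_{i,z}=\min\{w_i,4J_z\},$$

$$A_{i,z}=u_{i,z}\,\mathbf 1\{\delta_i\ge-2J_z\}\,\mathbf 1\{t_i\le\tau<t,\ \Psi_i\le J_z\}\,\mathbf 1\{X_t\le y_j+J_z,\ \sigma\ge t\},$$

$$B_{i,z}=\mathbf 1\{\tau>j,\ W_j\le u_{i,z}\}\min\{u_{i,z},R_i\},\qquad\kappa_{i,z}=\frac{f_1\eta}{w_i^2}\,\mathbb E[A_{i,z}+B_{i,z}].$$

We claim that

$$b_i\le\mu_{i+1}\Pr(j_i\le\sigma<t_{i+1})+\sum_z\nu_{i,z}\kappa_{i,z}.\tag{16}$$

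Take an independent copy of all demands and coins, denoted by primes. Then

$$b_i=\frac{f_1\eta}{w_i^2}\,\mathbb E\big[\mathbf 1\{t_i\le\tau'<t\}\min\{w_i,R_i\}\big].$$

The integrand is positive only if $\sigma\ge j$. Since $\eta\le w_i$, the outcomes with $\sigma<t$ contribute at most the first term of (16).

Consider an outcome with a positive integrand and $\sigma\ge t$. By (14) and the primed version of (15), $0<R_i+W_j'\le2\Psi_i+2\Psi_i'$. There is therefore a unique $z$ with $J_{z-1}<\max\{\Psi_i,\Psi_i'\}\le J_z$. For this $z$,

$$R_i\le4J_z,\qquad W'_j\le u_{i,z},\qquad\delta_i\ge-2J_z,\qquad X_t\le y_j+J_z.$$

Hence the integrand is at most

$$\begin{aligned}&\mathbf 1\{\Psi_i>J_{z-1}\}\cdot u_{i,z}\mathbf 1\{\delta_i\ge-2J_z\}\cdot\mathbf 1\{t_i\le\tau'<t,\ \Psi_i'\le J_z\}\cdot\mathbf 1\{X_t\le y_j+J_z,\ \sigma\ge t\}\\&\quad+\mathbf 1\{\Psi_i'>J_{z-1}\}\cdot\mathbf 1\{\tau'>j,\ W_j'\le u_{i,z}\}\cdot\min\{u_{i,z},R_i\}.\end{aligned}$$

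In each product, the factors depend on disjoint sets of independent variables, and the first factor has mean $\nu_{i,z}$. Once that factor is removed, dropping the primes does not change the mean. Indeed, the remaining primed factor involves only classes up to $t$ in the first product, and up to $j$ in the second. The remaining unprimed factor involves only classes of larger index and $X_h$. The two products thus have means $\nu_{i,z}\mathbb EA_{i,z}$ and $\nu_{i,z}\mathbb EB_{i,z}$. Summing over $z$ proves (16).

*Step 3: the remaining terms require the walk to graze the boundary.* Fix $z$ and $2\le r\le L-1$. Write $J=J_z$ and $G_r=\min_{r\le l\le L}W_{j_l}$. We claim that on every sample path,

$$\sum_{i\ge r}\frac{\eta}{w_i^2}(A_{i,z}+B_{i,z})\lesssim\min\{1,2^z\}\,\mathbf 1\{\tau>g,\ \sigma\ge j_r,\ |G_r|\le4J\}.\tag{17}$$

First we bound the size of the sum. At most one $A_{i,z}$ is nonzero, and it contributes at most $\min\{1,4J/\eta\}$. For each $i$ with $B_{i,z}>0$, consider the interval $(W_{j_i},W_{j_i}+B_{i,z}]$. Its right end is at most $H_{t_i}$, and $H_{t_i}\le W_{j_l}$ for all $l>i$ by (5). These intervals are therefore disjoint. They lie in $(0,8J]$, and every point $y$ of the $i$-th interval satisfies $\eta+y\le3w_i$. Consequently

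$$\sum_i\frac{\eta}{w_i^2}B_{i,z}\le\int_0^{8J}\frac{9\eta\,dy}{(\eta+y)^2}\le9\min\{1,8J/\eta\}.$$

Next suppose that the term with index $i\ge r$ is nonzero. Then $\tau>j_i\ge g$ and $\sigma\ge j_i\ge j_r$. Also $W_{j_l}\ge0$ for $r\le l\le i$.

- If $B_{i,z}>0$, then $W_{j_i}\le4J$, and $W_{j_l}\ge H_{t_i}>W_{j_i}$ for $l>i$. Thus $0\le G_r\le4J$.
- If $A_{i,z}>0$, then $W_{j_i}\le4J$ by (15), and $W_{j_{i+1}}\ge-4J$ by (13). For $l\ge i+2$, in the notation of Step 2, $W_{j_l}\ge H_t=W_j+Y_j-X_t\ge-2J$. Thus $|G_r|\le4J$.

This proves (17).

Now condition on $X_h$ and on all classes other than $g+1,\dots,j_r$. This determines the events $\{\tau>g\}$ and $\{\sigma\ge j_r\}$, which are independent and have probabilities $\bar f/f_1$ and at most $\theta$. It also determines $G_r-(S_{j_r}-S_g)$. With the convention $Q(\cdot,\infty)=1$, we obtain

$$\sum_{i\ge r}\kappa_{i,z}\lesssim\theta\bar f\,\min\{1,2^z\}\;Q(S_{j_r}-S_g,\,8J_z).\tag{18}$$

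*Step 4: counting fluctuations.* Put $N_{r,z}=\sum_{i\le r}\nu_{i,z}$ and $N_z=N_{L-1,z}$. Let $\xi_i=S_{t_{i+1}}-S_{j_i}$ and $\lambda=J_{z-1}$. We apply (8) to the demands in $\xi_i$, taken in reverse order. Since $\xi_i\ge0$, this gives

$$\nu_{i,z}\le8\big(1-Q(\xi_i,\lambda)\big)\le8\Pr(\xi_i>\lambda).\tag{19}$$

The $\xi_i$ whose indices have the same parity involve disjoint classes. Those with $i\le r-2$ are parts of the sum $S_{j_r}-S_g$, and among them one parity has total $\nu_{i,z}$ at least $(N_{r,z}-2)/2$. Adding an independent summand does not increase $Q$, and $Q(\cdot,16\lambda)\le\min\{1,16Q(\cdot,\lambda)\}$. Hence (9), (18) and (19) give

$$\sum_{i\ge r}\kappa_{i,z}\lesssim\theta\bar f\,\min\{1,2^z\}\,(1+N_{r,z})^{-1/2}\qquad(z\le z^*).\tag{20}$$

Trivially $N_z\le L$. We also claim that

$$N_z\lesssim L2^{-z}+\log L\qquad(1\le z\le z^*+1).\tag{21}$$

The event $t_{L-1}\le\tau<h$ implies both $\tau>g$ and $S_{t_{L-1}}-S_g\le\bar p$, and these two events are independent. By (11), the second has probability at least $L^{-5/2}$. Let $\Xi$ count the indices $i\le L-2$ of one parity with $\xi_i>\lambda$. By (19), we can choose the parity so that $\mathbb E\,\Xi\ge(N_z-1)/16$. If $S_{t_{L-1}}-S_g\le\bar p$, then $\Xi\le\bar p/\lambda=L2^{1-z}$. Since $\Xi$ is a sum of independent indicators,

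$$L^{-5/2}\le\Pr(\Xi\le L2^{1-z})\le2^{L2^{1-z}}\,\mathbb E\,2^{-\Xi}\le2^{L2^{1-z}}e^{-\mathbb E\Xi/2}.$$

Taking logarithms proves (21).

*Step 5: the upper bound.* Fix $z\le z^*$. Group the indices $i$ by the integer $a\ge0$ for which $2^a\le1+N_{i,z}<2^{a+1}$. In such a group the $\nu_{i,z}$ sum to at most $2^{a+1}$. By (20), the sum of the $\kappa_{i,z}$ is $\lesssim\theta\bar f\min\{1,2^z\}2^{-a/2}$. Applying Cauchy–Schwarz in each group and summing over $a$ gives

$$\sum_i\sqrt{\nu_{i,z}\kappa_{i,z}}\lesssim\sqrt{\theta\bar f}\,\min\{1,2^{z/2}\}\,(1+N_z)^{1/4}.$$

For $z=z^*+1$, Cauchy–Schwarz with (18) and (21) shows that the same sum is $\lesssim\sqrt{\theta\bar f\log L}$. Each value of $\sigma$ lies in at most two of the intervals $[j_i,t_{i+1})$, so

$$\sum_i\sqrt{\mu_{i+1}\Pr(j_i\le\sigma<t_{i+1})}\le\sqrt{2\theta\bar f}.$$

We now take square roots in (16) and use (21):

$$\sum_i\sqrt{b_i}\lesssim\sqrt{\theta\bar f}\,\Big(L^{1/4}\sum_{z\le0}2^{z/2}+\sum_{z=1}^{z^*}(L2^{-z}+\log L)^{1/4}+\sqrt{\log L}\Big)\lesssim\sqrt{\theta\bar f}\;L^{1/4}.$$

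Comparison with (12) gives $L^{5/4}\lesssim K^{5/4}$. ∎

Applied to all classes at once, Theorem 2 would leave a dependence on the fare ratio. We remove it by holding back a small reserve for each group of high fares. Both the loss in a group and the guaranteed value (7) of an extra seat are proportional to $\theta$, so the reserve pays for the loss. This gives our second main result.

**Theorem 3.** *There is a universal constant $c$ with the following property. For every instance with independent demands and monotonic fare arrivals, and every $K\ge1$, some monotonic $K$-level policy satisfies*

$$\mathrm{Rev}(\mathbf q)\ge\big(1-cK^{-3/2}\big)\,\mathrm{OPT}.$$

*If the capacity and the demands are integers, the levels can be taken to be integers.*

*Proof.* It suffices, for all $K$ above a universal constant, to construct a policy with $O(K)$ levels and relative loss $O(K^{-3/2})$. The theorem then follows by rescaling $K$ and enlarging $c$. We may assume $\mathrm{OPT}>0$, and we choose units so that $x_0=\mathrm{OPT}=1$.

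Let $I=\lceil3\log_2K\rceil+1$. Group 0 consists of the classes with fare at most 2. For $1\le i<I$, group $i$ consists of those with fare in $(2^i,2^{i+1}]$. Group $I$ consists of the rest. The groups arrive in the order $0,1,\dots,I$. By Lemma 1(a), $1\ge V_{k-1}(1)\ge f_k\min\{p_{k-1},1\}$. Hence

$$p_{k-1}<2^{-i}\qquad\text{for every class $k$ in group }i\ge1.\tag{22}$$

Put $K_i=\lceil K2^{-i/3}\rceil$, and define the reserves

$$r_i=2c_12^{-i}K_i^{-3/2}\quad(1\le i<I),\qquad r_I=K^{-3/2},\qquad r=\sum_{i=1}^Ir_i.$$

Since $r_i\le2c_12^{-i/2}K^{-3/2}$ for $i<I$, we have $r\lesssim K^{-3/2}$. We may assume $r\le\frac12$.

*The policy.* Start with a working capacity of $1-r$, and add $r_i$ to it just before group $i$, even if that group is empty. Close every class with $p_{k-1}>1-r$, and delete it from its group. These classes arrive first, and by (22) they all come from group 0. In each nonempty group $i<I$, apply to the working capacity the cuts that Theorem 2 provides with parameter $K_i$. In group $I$, use $T=\{0\}$.

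The hypothesis $X_h\ge\bar p$ holds for the first nonempty group because of the closures. It holds for later groups because each group ends with $X_g\ge p_g$. The entering capacity depends only on earlier arrivals, as required.

In terms of the true capacity, a closed class has level 1. A class in group $i$ has level $p_t+\sum_{l>i}r_l$, where $t$ is its cut. This is a monotonic policy with at most $2+c_1\sum_{i<I}K_i\lesssim K$ levels.

*The revenue.* By Lemma 1(b), closing the classes does not change the optimal value at capacity $1-r$. Telescoping over the groups gives

$$\mathrm{Rev}(\mathbf q)=V_n(1-r)+\sum_{i=1}^I\mathrm{Gain}_i-\sum_{i=0}^I\mathrm{Loss}_i.$$

Here $\mathrm{Gain}_i\ge0$ is the expected increase in the value function when $r_i$ is released. By concavity, $V_n(1-r)\ge1-r$. Theorem 2 gives $\mathrm{Loss}_0\le2c_1K^{-3/2}$.

Consider a nonempty group $1\le i<I$, with its own $h$, $X_h$ and $\theta$. By concavity and (7),

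$$\mathrm{Gain}_i=\mathbb E[V_h(X_h)-V_h(X_h-r_i)]\ge r_if_h\theta.$$

Since $\bar f\le2f_h$ and $\bar p\le2^{-i}$, Theorem 2 gives $\mathrm{Loss}_i\le r_if_h\theta\le\mathrm{Gain}_i$.

Finally, suppose that group $I$ consists of classes $1,\dots,h$. The integrand in (4) is at most $v_n(y)$, and by (22) it vanishes for $y\ge2^{-I}$. Hence $\mathrm{Loss}_I\le\Pr(X_0<2^{-I})\,V_n(1)=\Pr(X_0<2^{-I})$. We have $X_0\ge r_I-S_h$ and $2^{-I}\le r_I/2$, so $X_0<2^{-I}$ forces $S_h>r_I/2$. Serving group $I$ alone shows that $2^I\,\mathbb E\min\{S_h,1\}\le1$. Markov's inequality now gives

$$\mathrm{Loss}_I\le2^{1-I}/r_I\le K^{-3/2}.$$

Altogether, $1-\mathrm{Rev}(\mathbf q)\le r+(2c_1+1)K^{-3/2}\lesssim K^{-3/2}$.

*Integer levels.* Return to the original units. Let $\phi(x)=\lfloor x+U\rfloor$, where $U$ is independent and uniform on $[0,1)$. The state recursion can be written as

$$X_{k-1}=\max\{X_k-D_k,\ \min\{X_k,q_{k-1}\}\}.$$

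The map $\phi$ fixes $x_0$ and commutes with maxima, minima and integer shifts. The policy $\phi(\mathbf q)$ therefore has states $\phi(X_k)$. Since $\mathbb E\phi(x)=x$ and revenue is linear in the states, its revenue averaged over $U$ is $\mathrm{Rev}(\mathbf q)$. Some value of $U$ does at least as well. Rounding preserves monotonicity and creates no additional levels. ∎

## 5 Conclusion and Extensions

For independent demands and monotonic fare arrivals, Theorems 1 and 3 show that the worst-case relative loss from using $K$ protection levels is $\Theta(K^{-3/2})$. The number of levels needed for a given accuracy is thus bounded independently of the number of fares, their spread and the capacity.

The upper bound does not extend to the non-monotonic arrivals of [11].

**Proposition 4.** *If the classes may arrive in any fixed order, then for every $K\ge1$ there is an instance with independent demands and fares in $\{1,2\}$ in which every $K$-level policy has relative loss at least $1/(96K)$.*

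*Proof.* Let $m=2K$ and $x_0=2m$. There are rounds $t=m,\dots,1$. In each round a class of fare 1 arrives first, with demand $2m$ with probability $1/(2m)$ and demand 0 otherwise. A class of fare 2 and demand 1 follows. Consider the policy with level $t$ for the low class of round $t$ and level 0 for the high classes. It earns $3m$ if any low demand occurs and $2m$ otherwise, which is the maximum possible on every path.

For a $K$-level policy, there are at least $K$ rounds $t$ whose low class has a level $q$ with $|q-t|\ge\frac12$. Fix such a round. With probability at least $1/(4m)$, low demand occurs in this round and in no other. On that path, suppose the policy sells $a$ seats at fare 1 and $b$ seats at fare 2. Its shortfall is $(m-b)+(2m-a-b)$, the unserved high demand plus the unsold capacity.

If $a=0$, the shortfall is at least $m$. Otherwise exactly $q$ seats remain for the last $t$ units of high demand, and the shortfall is at least $\frac12$. These events are disjoint for different rounds, so the expected loss is at least $K/(8m)$. Dividing by $\mathrm{OPT}\le3m$ proves the claim. ∎

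We do not know whether $1/K$ is the correct order for arbitrary arrivals. It also remains open to find the best constant in Theorem 3, and the number of demand samples needed to attain its guarantee when the distributions are unknown.
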